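# Understanding the Convergence of Wake-Sleep: A Stability Threshold and Persistent Oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

The wake-sleep algorithm fits a generative model and a recognition model by training each on samples from the other. Its two phases descend different objectives, and the classical convergence proof runs every sleep phase to completion. Whether the algorithm converges without this modification has been open since the 1990s, even for factor analysis. We show that it need not. We first relate the update to the symmetric KL divergence between the two models, and deduce that regular families of exact fits are locally attracting at all learning rates. Then, we give a sharp threshold for stability under misfit. In one-factor analysis, a nondegenerate likelihood maximum is stable at all rates if $\lambda(1+J/4)<1$, where $\lambda$ is the EM convergence rate and $J$ is the symmetric KL error of the fit. Finally, for any prescribed rates, we construct an open set of four-variable covariance matrices with arbitrarily small $J$ on which wake-sleep fails. The maximum-likelihood estimate is unique up to sign, yet almost no trajectory of the mean dynamics converges to it, and an open set of trajectories approaches periodic orbits. Nonconvergence persists for the stochastic algorithm with vanishing step sizes.

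## 1 Introduction

The wake-sleep algorithm (Hinton et al., 1995; Dayan et al., 1995) trains a latent-variable model together with a recognition model that approximates its posterior. It is a precursor of variational autoencoders (Kingma and Welling, 2014) and the basis of later training methods (Bornschein and Bengio, 2015; Vértes and Sahani, 2018). Because its updates are local, it is also a standard model of synaptic plasticity (Bredenberg and Savin, 2023).

The two models describe the same variables in opposite directions. The generative law $p$ draws a latent variable and then an observation. The recognition law $q$ draws an observation from the data and then a latent variable. The wake phase changes $p$ to reduce $\mathrm{KL}(q\|p)$, and the sleep phase changes $q$ to reduce $\mathrm{KL}(p\|q)$.

If each sleep phase recovers the exact posterior, the wake phase ascends the likelihood. The actual algorithm takes only one small step in each phase, so the recognition model lags behind a moving target. This raises three questions:

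1. *When the model can fit the data, do the two phases decrease a common quantity?*
2. *How much misfit can a likelihood maximum tolerate while remaining stable at all learning rates?*
3. *Does wake-sleep always converge in factor analysis, at least if the sleep rate is a large fixed multiple of the wake rate?*

Earlier work addresses limiting cases. Neal and Dayan (1997) introduced factor analysis as a test case in which recognition can be exact. They supported the method experimentally and left a convergence proof open. Ikeda et al. (1999) proved convergence for a version that completes its sleep phases, and recent accounts still rely on this result (Várady et al., 2022; Bredenberg and Savin, 2023). Vértes and Sahani (2018) suggest that a restricted recognition family may prevent convergence. We know of neither a general proof nor a counterexample for the unmodified algorithm in factor analysis. Appendix A reviews the literature further.

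Our use of symmetric KL near exact fits comes from the GFlowNet analysis of Hu et al. (2026). They write the symmetric KL between a forward and a backward law as a signed sum of log-ratios, and study training through the Gram matrix of the log-ratio's gradient. For wake-sleep, we prove the following results.

1. **Exact fits attract at all rates.** The wake-sleep update differentiates the symmetric KL with its signed measure held fixed. Near a regular family of exact fits, this divergence decreases exponentially.

2. **Stability has a sharp threshold.** For any machine with exact recognition, we give a stability condition involving only the EM rate and one condition number. The condition cannot be improved in terms of these quantities.

3. **Wake-sleep can oscillate forever in factor analysis.** One factor and four observed variables suffice, whatever the learning rates. This answers the third question negatively.

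Section 2 sets up the dynamics. Sections 3 and 4 give the stability results, and Section 5 gives the counterexample. Proofs are in Appendices B–D, and Appendix E treats several factors.

## 2 Preliminaries

A **Helmholtz machine** consists of a generative density $p_\theta(x,z)$ and a recognition density $q_\phi(z\mid x)$. Write $q_\phi(x,z)=p_{\rm data}(x)q_\phi(z\mid x)$ and $\xi=(\theta,\phi)$. Parameters range over an open set, and densities are positive and smooth in them. We assume that the integrals below are finite and may be differentiated repeatedly under the integral sign. This holds for finite models and for nondegenerate Gaussian models.

**Wake-Sleep Dynamics.** The mean dynamics are

$$
\dot\xi=X(\xi):=K(\xi)f(\xi),\qquad
f:=\big(\mathbb E_q\nabla_\theta\log p,\ \mathbb E_p\nabla_\phi\log q\big). \tag{1}
$$

The **rate matrix** $K=\operatorname{diag}(K_w,K_s)$ has smooth, symmetric, positive definite blocks for the two phases.

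**Exact Recognition.** Recognition is exact if a smooth map $\phi(\theta)$ satisfies $q_{\phi(\theta)}(z\mid x)=p_\theta(z\mid x)$. Every stationary point $\theta^*$ of $L(\theta)=\mathbb E_{p_{\rm data}}\log p_\theta(x)$ then gives an equilibrium $\xi^*=(\theta^*,\phi(\theta^*))$. We call $\theta^*$ a **nondegenerate maximum** if $H:=-\nabla^2L(\theta^*)\succ0$.

**Factor Analysis (Neal and Dayan, 1997).** The data $x\in\mathbb R^d$ have mean zero, covariance $C\succ0$ and finite fourth moments. The generative model is $z\sim N(0,1)$ and $x\mid z\sim N(gz,\Psi)$, with $\Psi=\operatorname{diag}(\psi)$. Its marginal covariance is $M=gg^\top+\Psi$. The recognition model is $z\mid x\sim N(r^\top x,v)$. It equals the posterior when

$$
r=M^{-1}g=v\Psi^{-1}g,\qquad v=1-g^\top r=(1+g^\top\Psi^{-1}g)^{-1}. \tag{2}
$$

Fix rates $\alpha_1,\alpha_2,\beta_1,\beta_2>0$ and step sizes $\gamma_t>0$. Iteration $t$ first draws $(x,z)\sim q$ and applies

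$$
g\leftarrow g+\gamma_t\alpha_1(x-gz)z,\qquad
\psi_i\leftarrow\psi_i+\gamma_t\alpha_2\big((x_i-g_iz)^2-\psi_i\big).
$$

It then draws $(x,z)\sim p$ and applies

$$
r\leftarrow r+\gamma_t\beta_1(z-r^\top x)x,\qquad
v\leftarrow v+\gamma_t\beta_2\big((z-r^\top x)^2-v\big).
$$

The two updates within a phase are simultaneous. With $m=r^\top Cr+v$, the mean dynamics are

$$
\begin{aligned}
\dot g&=\alpha_1(Cr-mg), &
\dot\psi_i&=\alpha_2\big(C_{ii}-2g_i(Cr)_i+mg_i^2-\psi_i\big),\\
\dot r&=\beta_1\big((1-g^\top r)g-\Psi r\big), &
\dot v&=\beta_2\big((1-g^\top r)^2+r^\top\Psi r-v\big).
\end{aligned} \tag{3}
$$

This is (1) with $K=\operatorname{diag}(\alpha_1\Psi,\,2\alpha_2\Psi^2,\,\beta_1vI,\,2\beta_2v^2)$. Since (3) depends on the data only through $C$, we may take the data Gaussian when analyzing it.

## 3 From Two Objectives to One

This section identifies the quantity that the two phases approximately share. Define the log-ratio and the joint symmetric KL by

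$$
h:=\log\frac pq,\qquad
\mathcal J:=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\int(p-q)\,h.
$$

**Lemma 3.1 (Signed representation).** *We have $f=-\int(p-q)\nabla h$. If $\|\nabla h\|\le S$ pointwise, then $\|\nabla\mathcal J+2f\|\le S\mathcal J$.*

Thus wake-sleep departs from preconditioned descent on $\mathcal J/2$ only at second order in the mismatch. To describe the first-order behavior, let $\mathcal I:=\mathbb E_p[\nabla h\,\nabla h^\top]$.

**Theorem 3.2 (Attraction to exact fits).** *Let $\Gamma$ be a smooth submanifold on which $p=q$ and $\ker\mathcal I=T\Gamma$. The following hold for every rate matrix.*

1. *On $\Gamma$, the Jacobian is $DX=-K\mathcal I$. It has $\operatorname{codim}\Gamma$ negative eigenvalues, and $n^\top K^{-1}DX=0$ for every $n\in T\Gamma$.*
2. *From any start sufficiently near a given point of $\Gamma$, $\mathcal J$ decreases monotonically and exponentially, and the trajectory converges to a point of $\Gamma$.*

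The theorem allows unidentifiable parameters. Its first part also determines the drift along $\Gamma$ caused by a small perturbation, which is how we construct the counterexample.

## 4 From Goodness of Fit to Stability

We now allow the fitted model to differ from the data. Assume exact recognition and fix a nondegenerate maximum $\theta^*$. Let $P=D\phi(\theta^*)$ and $s=\nabla_\phi\log q$. Define

$$
F_q:=\mathbb E_q[ss^\top],\qquad F_p:=\mathbb E_p[ss^\top],
$$

and assume that both are positive definite.

**Definition 4.1 (Missing information and distortion).** Let $I_c=H+P^\top F_qP$. The **EM rate** $\lambda\in[0,1)$ is the largest eigenvalue of $I_c^{-1}P^\top F_qP$. The **distortion** $\chi\ge1$ is the ratio of the largest to the smallest eigenvalue of $F_q^{-1}F_p$.

The first quantity is the classical fraction of missing information (Dempster et al., 1977). The second measures how differently recognition errors are weighted on real and generated observations.

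**Theorem 4.2 (Sharp stability threshold).** *The equilibrium $\xi^*$ is locally exponentially stable for every rate matrix if*

$$
\lambda\,\frac{(1+\sqrt\chi)^2}{4\sqrt\chi}<1. \tag{4}
$$

*Conversely, for every $\lambda<1$ and $\chi$ at which the left side exceeds one, some machine with these values is unstable for some rate matrix.*

In factor analysis, the distortion is controlled by the symmetric KL between $N(0,C)$ and the fitted law $N(0,M)$:

$$
J:=\tfrac12\operatorname{tr}(C^{-1}M+M^{-1}C)-d.
$$

**Corollary 4.3.** *A nondegenerate maximum in one-factor analysis is locally exponentially stable at all rates if*

$$
\lambda(1+J/4)<1.
$$

*For $d\le3$, every nondegenerate maximum satisfies this condition.*

Both $\lambda$ and $J$ are unchanged when the observed variables are rescaled, so the guarantee holds in any units.

## 5 Nonconvergence of Wake-Sleep in Factor Analysis

Section 4 leaves room for instability when the misfit is comparable to $1-\lambda$. We now show that this occurs in the smallest possible dimension and produces persistent oscillation.

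**Theorem 5.1 (Nonconvergence at any rates).** *Fix $\alpha_1,\alpha_2,\beta_1,\beta_2>0$. There is $\Delta>0$ such that, for every $J_0>0$, a nonempty open set of positive definite $4\times4$ matrices $C$ has the following properties.*

1. *The likelihood has a unique global maximizer up to the sign of $g$. It has $\psi>0$ and is nondegenerate. Moreover, $J\le J_0$ and $1-\lambda\ge c_0J$, where $c_0>0$ is an absolute constant.*
2. *The corresponding equilibria of (3) are unstable. The initial conditions from which $(g,\psi)$ converges to a global maximizer have Lebesgue measure zero.*
3. *System (3) has a nonempty, compact, asymptotically stable invariant set $\mathcal A$ containing no equilibrium. Every trajectory in its basin has a periodic orbit as its limit set, and $g_1$ varies by at least $\Delta$ along this orbit.*

Parts 1 and 2 show that Corollary 4.3 is sharp up to the constant multiplying $J$. The construction begins with a curve of exact fits for two variables. Two weakly correlated variables then drive the model along this curve.

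### 5.1 Weak variables: from thirteen equations to two

Let $C_0=\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix}$. For $|\tau|<\log2$, the parameters

$$
g(\tau)=\tfrac12(e^\tau,e^{-\tau}),\quad \psi_i=1-g_i^2,\quad
r=C_0^{-1}g,\quad v=\frac{17-8\cosh2\tau}{15} \tag{5}
$$

form a curve $\Gamma$ of exact fits to $C_0$. Primes denote derivatives in $\tau$. Let $n=(g',\psi',r',v')$ and $\mu(\tau)=n^\top K^{-1}n>0$.

Given a $2\times2$ matrix $B=(b_3,b_4)$, a constant $\kappa>0$ and a small $\varepsilon=\eta^2$ with $\eta>0$, set

$$
\bar C=\begin{pmatrix}C_0&\eta B\\ \eta B^\top&I\end{pmatrix}
+\varepsilon^2\begin{pmatrix}E_{11}&\eta E_{12}\\ \eta E_{12}^\top&E_{22}\end{pmatrix},
\qquad C=T\bar CT, \tag{6}
$$

where $T=\operatorname{diag}(1,1,\sqrt{\kappa\varepsilon/\beta_1},1)$. The $E_{ij}$ are the blocks of an arbitrary symmetric matrix with $\|E\|<1$. They serve only to make the set of covariances open.

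For $j=3,4$, define along $\Gamma$

$$
u_j=b_j^\top r,\qquad \rho_j^*=\frac{vu_j}{1-v},\qquad
\ell=\frac{u_3^2+u_4^2}{2(1-v)}.
$$

Up to a constant and higher-order terms, $\varepsilon\ell$ is the profile log-likelihood.

**Proposition 5.2 (Planar reduction).** *For small $\varepsilon$, system (3) has an attracting, locally invariant surface over any compact range of $(\tau,\rho)$. Here $\rho$ is the rescaled third recognition weight. In time $\varepsilon t$, and up to an $O(\varepsilon)$ error in $C^1$, the flow on this surface is*

$$
\begin{aligned}
\mu\,\dot\tau&=\ell'+G\,(\rho-\rho_3^*)+Q\,(\rho-\rho_3^*)^2,\\
\dot\rho&=\kappa(1-v)(\rho_3^*-\rho),
\end{aligned} \tag{7}
$$

*where*

$$
G=\frac1v\left(u_3'+\frac{(3-v)v'}{2(1-v)}u_3\right),\qquad
Q=\frac{(2-v)v'}{2v^2}.
$$

### 5.2 Recognition lag: from instability to oscillation

When $\tau$ increases, $\rho$ lags behind its target $\rho_3^*(\tau)$. This lag slows the motion if $G(\rho_3^*)'>0$ and accelerates it if $G(\rho_3^*)'<0$. We place the likelihood maximum in the second region.

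Let $w=(3,-4)^\top$ and take a small $A>0$. Cholesky factorization gives a lower triangular $U$ and a scalar $\sigma_A>0$ with

$$
U_{11}=1,\qquad U^\top U=\sigma_A(C_0^{-1}-Aww^\top).
$$

Here $\sigma_A\to1$ as $A\to0$. Set $B=C_0U^\top$ and $\tau_0=\frac12\log\frac43$.

**Lemma 5.3 (Trapping rectangle).** *Fix a sufficiently small absolute constant $A>0$. Then $\tau_0$ is the only critical point of $\ell$, and $\ell''(\tau_0)<0$. For all sufficiently small $\kappa>0$, the field (7) points strictly inward across every side of a compact rectangle $\mathcal R$. Its only zero in $\mathcal R$ is $(\tau_0,\rho_3^*(\tau_0))$, where both eigenvalues have positive real part.*

Other trajectories in the rectangle can neither leave it nor approach its equilibrium. The Poincaré–Bendixson theorem then gives the periodic limit sets in Theorem 5.1.

### 5.3 Stochastic updates: transferring both conclusions

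**Corollary 5.4.** *Fix $\delta>0$ and an initial point $\xi_0$ as in either case below. There is $\bar\gamma>0$ such that, whenever $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2\le\bar\gamma$, the stated conclusion holds with probability at least $1-\delta$.*

1. *If $\xi_0$ is in the basin of an equilibrium covered by Corollary 4.3, the stochastic iterates converge to that equilibrium.*
2. *If $\xi_0$ is in the basin of the set $\mathcal A$ in Theorem 5.1, the iterates approach $\mathcal A$ and do not converge.*

In particular, the oscillation survives step sizes $\gamma_t=1/(t+t_0)$ with $t_0$ large.

## 6 Conclusion

We have shown that wake-sleep need not converge in factor analysis, even with exact recognition, a nondegenerate maximum-likelihood estimate and an arbitrarily good fit. No fixed ratio of sleep to wake rates works for all data. Symmetric KL also explains when the algorithm succeeds: it is a local Lyapunov function near exact fits, and its size relative to the EM gap certifies stability under misfit.

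These results have limits. The positive guarantees are local. The counterexample uses one variable with small variance, and its log-likelihood varies only by $O(\varepsilon)$ while its loadings oscillate by a fixed amount. We do not settle convergence for standardized data, global convergence for correctly specified models, or the existence of cycles in binary Helmholtz machines.

## A Related Work and Technical Perspective

### A.1 Convergence Theory for Wake-Sleep

**Comparison with Ikeda et al. (1999).** Completing the sleep phase makes wake-sleep a generalized EM algorithm whenever recognition is exact. See also Várady et al. (2022, Section 8). Theorem 4.2 gives local convergence without separating the time scales. Theorem 5.1 shows that completed sleep phases cannot be replaced by any data-independent rate ratio.

**Arguments near an exact fit.** It is classical that the two KL divergences agree to second order near equality. Bredenberg and Savin (2023, Appendix D.4.2) review the argument that both phases make progress near an attainable minimum. Theorem 3.2 formulates this principle for manifolds of solutions. The threshold under misfit and the counterexample are our main contributions.

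**Comparison with Hu et al. (2026).** The signed expression for symmetric KL in Section 3 follows their analysis, which also involves a possibly singular Gram matrix of log-ratio gradients. They use these to obtain guarantees for squared balance losses and do not study wake-sleep. Here the signed expression generates the update itself, and the kernel of the Gram matrix carries the oscillation. Malkin et al. (2023) earlier compared GFlowNets with variational methods, including wake-sleep.

### A.2 Connections to Dynamical Systems and Optimization

Weighting two players' Lyapunov terms differently follows Rosen (1965). The sharpness example uses the equality case of the Kantorovich inequality. The reduction relies on Fenichel (1979), and the resulting phase portrait resembles the oscillator of FitzHugh (1961). Corollary 5.4 uses a standard attractor argument from stochastic approximation (Benaïm, 1999).

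## B Proofs for Section 3

**Proof of Lemma 3.1.** We have $\nabla h=(\nabla_\theta\log p,-\nabla_\phi\log q)$. Each score has mean zero under its own law, which gives $f=-\int(p-q)\nabla h$.

Also, $\nabla(p-q)=(p\nabla_\theta h,\ q\nabla_\phi h)$. Differentiating $\mathcal J=\int(p-q)h$ therefore gives

$$
\nabla\mathcal J+2f=
\Big(\mathbb E_p[(h-1+e^{-h})\nabla_\theta h],\
-\mathbb E_q[(e^h-1-h)\nabla_\phi h]\Big).
$$

The two scalar weights are nonnegative, with expectations $\mathrm{KL}(p\|q)$ and $\mathrm{KL}(q\|p)$. The bound follows. $\square$

**Proof of Theorem 3.2.** On $\Gamma$, the quantities $h$, $f$, $\mathcal J$ and $\nabla\mathcal J$ vanish, and $\nabla(p-q)=p\nabla h$. Differentiating the signed expressions gives

$$
Df=-\mathcal I,\qquad \nabla^2\mathcal J=2\mathcal I.
$$

Hence $DX=-K\mathcal I$, which is similar to $-K^{1/2}\mathcal IK^{1/2}$. Together with $\ker\mathcal I=T\Gamma$, this proves part 1.

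Near a fixed point of $\Gamma$, let $\delta$ denote the distance to $\Gamma$. Since $\mathcal I$ is positive definite in the normal directions, Taylor's theorem gives

$$
\mathcal J\asymp\delta^2,\qquad \|\nabla\mathcal J\|\asymp\delta,\qquad
f=-\tfrac12\nabla\mathcal J+O(\delta^2).
$$

In a small neighborhood, it follows that $\dot{\mathcal J}\le-c\mathcal J$ and $\|\dot\xi\|=O(\sqrt{\mathcal J})$. The distance traveled before leaving this neighborhood is $O(\sqrt{\mathcal J(\xi_0)})$. A sufficiently close trajectory therefore never leaves, has finite length, and converges to a point of $\Gamma$. $\square$

## C Proofs for Section 4

**Proof of Theorem 4.2.** Exact recognition gives $\log p_\theta(x,z)=\log p_\theta(x)+\log q_{\phi(\theta)}(z\mid x)$. Thus

$$
f=\Big(\nabla L(\theta)+D\phi(\theta)^\top\mathbb E_{q_\phi}s_{\phi(\theta)},\ \
\mathbb E_{p_\theta(x)}\mathbb E_{q_{\phi(\theta)}(z\mid x)}s_\phi\Big).
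$$

Conditionally on each $x$, both score expectations vanish when $\phi=\phi(\theta)$. For a perturbation $(\delta\theta,\delta\phi)$, put $y=P\delta\theta$ and $e=\delta\phi-y$. The linearized dynamics are

$$
K_w^{-1}\delta\dot\theta=-H\delta\theta+P^\top F_qe,\qquad
K_s^{-1}\delta\dot\phi=-F_pe.
$$

For $c>0$, let $V=\frac12\delta\theta^\top K_w^{-1}\delta\theta+\frac c2\delta\phi^\top K_s^{-1}\delta\phi$. Then

$$
\dot V=-\delta\theta^\top H\delta\theta+y^\top(F_q-cF_p)e-c\,e^\top F_pe. \tag{8}
$$

Let $\nu_i$ be the eigenvalues of $F_q^{-1}F_p$, and put

$$
\omega_c=\max_i\frac{(1-c\nu_i)^2}{4c\nu_i},\qquad
e_*=(2cF_p)^{-1}(F_q-cF_p)y.
$$

After completing the square, the last two terms of (8) are at most $\omega_c\,y^\top F_qy-c(e-e_*)^\top F_p(e-e_*)$. Since $H\succeq(1-\lambda)I_c$ and $P^\top F_qP\preceq\lambda I_c$,

$$
\dot V\le-\big(1-\lambda(1+\omega_c)\big)\delta\theta^\top I_c\delta\theta
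-c(e-e_*)^\top F_p(e-e_*). \tag{9}
$$

Choose $c=(\nu_{\min}\nu_{\max})^{-1/2}$. Then $1+\omega_c=(1+\sqrt\chi)^2/(4\sqrt\chi)$, so (4) makes $\dot V$ negative definite. This proves stability.

For the converse, let the data $(x_0,\tilde x)\in\mathbb R\times\mathbb R^2$ be standard Gaussian. Take $N_\chi=\operatorname{diag}(1,\chi)$ and a vector $b$ with $\|b\|^2=\lambda$. Under $p_\theta$, let $x_0\sim N(\sqrt{1-\lambda}\,\theta,1)$ and $\tilde x\sim N(0,N_\chi)$ be independent, and let $z\mid x\sim N(\theta b^\top\tilde x,1)$. Take $q_\phi(z\mid x)=N(\phi^\top\tilde x,1)$. Then $H=1-\lambda$, $P=b$, $F_q=I$ and $F_p=N_\chi$, as required.

Let $a=(\sqrt\chi,1)/\sqrt{1+\chi}$, and point $b$ along the bisector of $a$ and $N_\chi a$. Since $a^\top N_\chi a=2\chi/(1+\chi)$ and $\|N_\chi a\|=\sqrt\chi$,

$$
\frac{(b^\top a)(b^\top N_\chi a)}{a^\top N_\chi a}
=\frac\lambda2\left(1+\frac{\|N_\chi a\|}{a^\top N_\chi a}\right)
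=\lambda\frac{(1+\sqrt\chi)^2}{4\sqrt\chi}>1.
$$

With $K_w=1$ and $K_s=aa^\top$, the plane $\phi\in\mathbb Ra$ is invariant. The dynamics on it have matrix

$$
\begin{pmatrix}-1&b^\top a\\ b^\top N_\chi a&-a^\top N_\chi a\end{pmatrix}.
$$

Its determinant is negative, so it has a positive eigenvalue. Instability persists when a small positive multiple of $I$ is added to $K_s$. $\square$

**Proof of Corollary 4.3.** Put $Z=M^{-1}(C-M)M^{-1}$. Stationarity in $\psi$ and $g$ gives $\operatorname{diag}Z=0$ and $Zg=0$. We have $g\ne0$, since otherwise the Hessian of $L$ in $g$ would be $Z$, which is not negative definite. Thus $Cr=Mr$ with $r\neq0$, and $1$ is an eigenvalue of $C^{-1}M$.

The recognition scores give $F_q=(C/v)\oplus(2v^2)^{-1}$ and $F_p=(M/v)\oplus(2v^2)^{-1}$. Hence $\chi$ is the ratio of the extreme eigenvalues $\nu_i$ of $C^{-1}M$. Keeping these two eigenvalues and using convexity of $\cosh$,

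$$
J=\sum_i(\cosh\log\nu_i-1)\ge2\big(\cosh(\tfrac12\log\chi)-1\big)
=\sqrt\chi+\frac1{\sqrt\chi}-2.
$$

Therefore $(1+\sqrt\chi)^2/(4\sqrt\chi)\le1+J/4$, and Theorem 4.2 applies.

If only one or two loadings are nonzero, they can be varied while $M$ stays fixed, by adjusting $\psi$. This contradicts nondegeneracy. For $d\le3$ we must therefore have $d=3$ and all $g_i\ne0$. The equations $Zg=0$ say that any two of the three numbers $Z_{ij}g_ig_j$, $i<j$, sum to zero. Hence $Z=0$ and $J=0$. $\square$

## D Proofs for Section 5

### D.1 Reduction to the plane

We use the following form of Fenichel's theorem.

**Theorem D.1 (Fenichel, 1979, Theorem 9.1).** *Let $X_\varepsilon=X_0+\varepsilon X_1+O(\varepsilon^2)$ be a smooth family of vector fields. Let $\mathcal M$ be a manifold of zeros of $X_0$ on which $DX_0$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part. Let $\Pi$ project onto $T\mathcal M$ along the range of $DX_0$. For compact $\mathcal R\subset\mathcal M$ and small $\varepsilon\ge0$, the following hold.*

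*(a) A neighborhood of $\mathcal R$ in $\mathcal M$ has a $C^2$ embedding $\iota_\varepsilon$, within $O(\varepsilon)$ of the inclusion, whose image is locally invariant. The pulled-back field is $\varepsilon(\Pi X_1+O(\varepsilon))$, with the error measured in $C^1$.*

*(b) A fixed ambient neighborhood of $\mathcal R$ has a retraction $\pi_\varepsilon$ onto this image, jointly continuous in the point and in $\varepsilon$. For some $c>0$, the trajectories from $\xi$ and $\pi_\varepsilon\xi$ are within $c^{-1}e^{-ct}\|\xi-\pi_\varepsilon\xi\|$ of each other for as long as the latter stays in $\iota_\varepsilon(\mathcal R)$.*

Adjoining the entries of $E$ as constant variables makes these conclusions uniform over $\|E\|\le1$.

**Proof of Proposition 5.2.**

*Rescaling.* Substitute $g=T\bar g$, $\psi=T^2\bar\psi$ and $r=T^{-1}\bar r$ in (3). The barred variables satisfy (3) with covariance $\bar C$, except that the rate of $\bar r_3$ becomes $\kappa\varepsilon$. Write $\bar g_j=\eta a_j$ and $\bar r_j=\eta\rho_j$ for $j=3,4$, and drop the bars.

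In the rest of this proof, $g,r,\Psi$ refer to the first two variables, $a=(a_3,a_4)$ and $\boldsymbol\rho=(\rho_3,\rho_4)$. Put

$$
m=r^\top C_0r+v+\varepsilon(2r^\top B\boldsymbol\rho+\|\boldsymbol\rho\|^2),
\qquad k=1-g^\top r-\varepsilon a^\top\boldsymbol\rho.
$$

For $E=0$, with $i=1,2$ and $j=3,4$, the equations are

$$
\begin{aligned}
\dot g&=\alpha_1(C_0r+\varepsilon B\boldsymbol\rho-mg),\\
\dot\psi_i&=\alpha_2\big(1-2g_i(C_0r+\varepsilon B\boldsymbol\rho)_i+mg_i^2-\psi_i\big),\\
\dot r&=\beta_1(kg-\Psi r),\\
\dot v&=\beta_2\big(k^2+r^\top\Psi r+\varepsilon\textstyle\sum_j\psi_j\rho_j^2-v\big),\\
\dot a_j&=\alpha_1(b_j^\top r+\rho_j-ma_j),\\
\dot\psi_j&=\alpha_2\big(1-2\varepsilon a_j(b_j^\top r+\rho_j)+\varepsilon ma_j^2-\psi_j\big),\\
\dot\rho_4&=\beta_1(ka_4-\psi_4\rho_4),\\
\dot\rho_3&=\kappa\varepsilon(ka_3-\psi_3\rho_3).
\end{aligned} \tag{10}
$$

A general $E$ adds polynomial terms of order $\varepsilon^2$.

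*The unperturbed manifold.* At $\varepsilon=0$, the first four lines are wake-sleep for $C_0$. Call their seven variables the base. The two joint Gaussian laws agree exactly when

$$
gg^\top+\Psi=C_0,\qquad C_0r=g,\qquad r^\top C_0r+v=1.
$$

These equations hold on the curve (5). A direction belongs to $\ker\mathcal I$ exactly when it preserves them to first order. The first equation then forces $g_2\delta g_1+g_1\delta g_2=0$ and determines $\delta\psi$. The others determine $\delta r$ and $\delta v$. Hence $\ker\mathcal I=\mathbb Rn$, and Theorem 3.2 applies.

On $\Gamma$ we have $m=1$ and $k=v$. So $X_0$ vanishes on the surface $\mathcal M$ given by

$$
\text{base}\in\Gamma,\qquad \psi_j=1,\qquad a_j=u_j+\rho_j,\qquad \rho_4=\rho_4^*,
$$

with coordinates $\tau$ and $\rho=\rho_3$. The Jacobian $DX_0$ is block triangular, with the following diagonal blocks.

- The base has one zero eigenvalue and six negative eigenvalues.
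- The variable $\rho_3$ contributes $0$.
- The variables $\psi_3,\psi_4,a_3$ contribute $-\alpha_2,-\alpha_2,-\alpha_1$.
- The pair $(a_4,\rho_4)$ contributes $\begin{pmatrix}-\alpha_1&\alpha_1\\ \beta_1v&-\beta_1\end{pmatrix}$, which has negative trace and determinant $\alpha_1\beta_1(1-v)>0$.

Thus Theorem D.1 applies.

*The reduced field.* Two left null vectors of $DX_0$ are the $\rho_3$ coordinate and $(K^{-1}n,0)$. Each takes the same value on $\Pi X_1$ as on $X_1$. The first gives $\dot\rho=\kappa(v(u_3+\rho)-\rho)$, which is the second equation of (7). The second gives $\mu\dot\tau=n^\top K^{-1}X_1^{\rm base}$.

Put $y=B\boldsymbol\rho$, $m_1=\sum_j\rho_j(2u_j+\rho_j)$ and $k_1=\sum_j\rho_j(u_j+\rho_j)$. From (10) and $\psi_i'=-2g_ig_i'$,

$$
\mu\dot\tau=
\sum_{i=1}^2\left[\frac{g_i'(y_i-m_1g_i)}{\psi_i}
+\frac{g_ig_i'(2g_iy_i-m_1g_i^2)}{\psi_i^2}\right]
-\frac{k_1g^\top r'}v+\frac{v'(\|\boldsymbol\rho\|^2-2vk_1)}{2v^2}.
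$$

The sum over $i$ equals $y^\top(\Psi^{-1}g)'-\frac{m_1}2(g^\top\Psi^{-1}g)'$. By (2), this is

$$
y^\top(r/v)'+\frac{m_1v'}{2v^2}
=\sum_j\left(\frac{\rho_ju_j'}v+\frac{\rho_j^2v'}{2v^2}\right).
$$

Differentiating $1-v=r^\top C_0r$ gives $g^\top r'=-v'/2$. Therefore $\mu\dot\tau=\sum_j\Phi_j(\rho_j)$, where

$$
\Phi_j(\rho)=\frac{2u_j'-u_jv'}{2v}\rho+Q\rho^2.
$$

Substitution gives

$$
\Phi_j(\rho_j^*)=\frac{u_ju_j'}{1-v}+\frac{u_j^2v'}{2(1-v)^2}
=\left(\frac{u_j^2}{2(1-v)}\right)',\qquad
\partial_\rho\Phi_3(\rho_3^*)=G.
$$

Expanding the quadratic $\Phi_3$ about $\rho_3^*$ proves (7). $\square$

### D.2 The trapping rectangle

**Proof of Lemma 5.3.** We have $(u_3,u_4)^\top=Ug$, so $u_3=u_3'=e^\tau/2$. Since $1-v=g^\top C_0^{-1}g$,

$$
\ell=\frac{\sigma_A}2(1-A\zeta^2),\qquad
\zeta:=\frac{3g_1-4g_2}{\sqrt{1-v}},\qquad
\zeta'=\frac{26g_1+16g_2}{15(1-v)^{3/2}}>0.
$$

These formulas hold for every real $\tau$, and $\zeta(\tau_0)=0$. Thus $\ell'$ has the sign of $\tau_0-\tau$. Also, $\ell''(\tau_0)=-\sigma_AA\zeta'(\tau_0)^2$ is negative and tends to zero with $A$.

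The functions $G$, $Q$ and $\rho_3^*$ do not depend on $A$. Equation (5) gives the following values.

| $e^{2\tau}$ | $v$ | $v'$ | $vG/u_3$ |
|---|---|---|---|
| $1$ | $3/5$ | $0$ | $1$ |
| $4/3$ | $26/45$ | $-14/45$ | $92/855$ |
| $3/2$ | $5/9$ | $-4/9$ | $-2/9$ |

Let $\tau_2=\frac12\log\frac32$. By the table, $G$ has a zero $\tau_1\in(\tau_0,\tau_2)$.

Next, $\log\rho_3^*=\tau-\log2+\log v-\log(1-v)$ is concave on $[0,\tau_2]$. Indeed, $v$ is positive and concave, while

$$
\big(\log(1-v)\big)''=\frac{64-16\cosh2\tau}{(4\cosh2\tau-1)^2}>0.
$$

The endpoint values are $\rho_3^*(0)=\frac34$ and $\rho_3^*(\tau_2)=\frac58\sqrt{3/2}>\frac34$. Hence $\rho_3^*\ge\frac34$ on the whole interval. Define

$$
\mathcal R=[0,\tau_1]\times\Big[\tfrac34-\ell'(0),\ 1+\max_{[0,\tau_1]}\rho_3^*\Big].
$$

The field points strictly inward on the horizontal sides, because $\rho_3^*$ lies strictly between them. On the left side, $Q=0$ and $G=5/6$, so

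$$
\mu\dot\tau=\ell'(0)+\tfrac56(\rho-\tfrac34)\ge\tfrac16\ell'(0)>0.
$$

On the right side, $G=0$ and $Q<0$, so $\mu\dot\tau\le\ell'(\tau_1)<0$.

A zero of (7) must satisfy $\rho=\rho_3^*$ and $\ell'=0$, so it is unique. At this point,

$$
\frac{(\rho_3^*)'}{\rho_3^*}=1+\frac{v'}{v(1-v)}=-\frac{68}{247},
$$

and hence $G(\rho_3^*)'<0$. The Jacobian has

$$
\det=-\frac{\kappa(1-v)\ell''}{\mu}>0,\qquad
\operatorname{tr}=\frac{\ell''-G(\rho_3^*)'}{\mu}-\kappa(1-v).
$$

Choose $A$ small enough that $\ell''-G(\rho_3^*)'>0$. This choice does not depend on the rates. The trace is then positive for all sufficiently small $\kappa$. $\square$

### D.3 The likelihood maximum and the periodic orbits

**Proof of Theorem 5.1.** Fix $A$ and $\kappa$ as in Lemma 5.3, and take $\varepsilon$ small. All estimates below are uniform in $E$. As $E$ ranges over its open unit ball, (6) gives an open set of positive definite matrices.

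*Part 1.* Rescaling the observations preserves the likelihood problem, $J$ and $\lambda$. We therefore minimize

$$
\mathcal D=\mathrm{KL}\big(N(0,\bar C)\,\|\,N(0,M)\big).
$$

Allow $\psi\ge0$ with $M\succ0$. Sublevel sets are compact, because they confine $M$ to a compact set of positive definite matrices and $g_i^2+\psi_i=M_{ii}$.

At $\eta=0$, a zero of $\mathcal D$ must have $g_1g_2=1/4$ and $g_3=g_4=0$. Up to sign, the zeros thus form the curve with $(g_1,g_2)=g(\tau)$ and $|\tau|\le\log2$. By compactness, all global minimizers approach this curve as $\eta\to0$.

Near its positive copy, use the coordinates

$$
\tau=\tfrac12\log(g_1/g_2),\qquad
y=\big(g_1g_2-\tfrac14,\ M_{11}-1,\ldots,M_{44}-1,\ g_3,\ g_4\big).
$$

We enlarge the domain to $|\tau|\le1$ and $y$ in a small fixed ball. This permits negative $\psi_i$, but $M$ remains positive definite.

Near a covariance $\Sigma$, the quadratic term of Gaussian KL is $\frac14\operatorname{tr}[(\Sigma^{-1}(M-\bar C))^2]$. Taking $\Sigma=C_0\oplus I$ gives

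$$
\mathcal D=q_0(y_1,\ldots,y_5)
+\frac12\sum_{j=3}^4\big\|C_0^{-1/2}(\eta b_j-g_j\,g(\tau))\big\|^2
+O\big((\|y\|+\eta)^3\big),
$$

where $q_0$ is a positive definite quadratic form. Thus $\mathcal D$ is uniformly strictly convex in $y$ on a small ball. The implicit function theorem gives a unique smooth minimizer $y(\tau,\eta)=O(\eta)$, with

$$
g_j=\frac{\eta u_j}{1-v}+O(\eta^2),\qquad
\min_y\mathcal D=\eta^2\Big(\tfrac12\operatorname{tr}(B^\top C_0^{-1}B)-\ell(\tau)\Big)+O(\eta^3). \tag{11}
$$

By smoothness, the last error bound also holds for two $\tau$-derivatives. Lemma 5.3 now gives a unique minimizer, at $\tau=\tau_0+O(\eta)$. It has $\psi>0$, so it solves the original problem.

At this minimizer, the $y$-block of the Hessian is uniformly positive definite. Its Schur complement is the second derivative of the profile in (11), which is at least a positive multiple of $\eta^2$. Hence $H\succeq c\eta^2I$. The complete-data information $I_c$ stays bounded, so $1-\lambda\ge c'\eta^2$. Finally, $M-\bar C=O(\eta)$ gives $J=O(\eta^2)$. None of these constants depends on the rates, which proves part 1.

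*Part 2.* The strict boundary inequalities in Lemma 5.3 persist for small $\varepsilon$. Hence $\iota_\varepsilon(\mathcal R)$ is forward invariant.

Let $\xi_\varepsilon^*$ be the equilibrium of the positive maximizer, in the coordinates of (10). By (2) and (11), it converges to the point $(\tau_0,\rho_3^*(\tau_0))$ of $\mathcal M$. For small $\varepsilon$, its retraction therefore lies in $\iota_\varepsilon(\mathcal R)$. The trajectory of that retraction stays in this compact set and approaches $\xi_\varepsilon^*$, by Theorem D.1(b). Thus $\xi_\varepsilon^*\in\iota_\varepsilon(\mathcal R)$.

By the $C^1$ approximation, the two tangential eigenvalues at $\xi_\varepsilon^*$ have positive real part. The other eleven have negative real part. The stable manifold therefore has codimension two and measure zero. The symmetry $(g,r)\mapsto(-g,-r)$ handles the other maximizer.

If $(g,\psi)$ converges to a maximizer, then $\dot r=\beta_1(g-Mr)$ forces $r$ to converge to its posterior value, since the limiting $M$ is positive definite. The equation for $v$ then gives its convergence too. Such a trajectory lies in one of these two stable manifolds.

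*Part 3.* Remove from $\mathcal R$ a small open ellipse around the source, chosen so that (7) points strictly out of the ellipse. The remaining compact annulus $\mathcal N$ contains no zero, and the field points strictly into it along its boundary. Both properties persist for the exact reduced flow $\varphi_t$ when $\varepsilon$ is small.

The set $\bigcap_{t\ge0}\varphi_t(\mathcal N)$ is nonempty, compact, invariant and asymptotically stable, and it lies in the interior of $\mathcal N$. Let $\mathcal A$ be its image under $\iota_\varepsilon$. By Theorem D.1(b), $\mathcal A$ is asymptotically stable in the full space. Every trajectory in its basin is also asymptotic to one in $\iota_\varepsilon(\mathcal N)$.

The Poincaré–Bendixson theorem states that a nonempty compact limit set of a $C^1$ planar field is a periodic orbit if it contains no zero. It therefore applies to every trajectory in $\mathcal N$. Each such periodic orbit encloses a zero, and hence encloses the removed ellipse. Its range in $\tau$ is at least the width of this fixed ellipse. Since $g_1=e^\tau/2+O(\varepsilon)$ on the invariant surface, we obtain $\Delta>0$ independent of $\varepsilon$. $\square$

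### D.4 Stochastic updates

**Proof of Corollary 5.4.** In either case, let $\mathcal A$ denote the compact asymptotically stable set. The converse Lyapunov theorem (Wilson, 1969) gives a smooth $V\ge0$ on its basin. This function has compact sublevel sets, vanishes exactly on $\mathcal A$, and satisfies $\nabla V^\top X<0$ elsewhere.

Let $\mathcal K=\{V\le V(\xi_0)+1\}$. Smoothly flatten $V$ to a constant above level $V(\xi_0)+2$, so that it extends to the whole space with bounded second derivatives.

Stop the process when it leaves $\mathcal K$. Choose $\varrho>0$ such that the closed $\varrho$-neighborhood of $\mathcal K$ lies in the parameter domain. Omit the sleep step after any wake step longer than $\varrho$. By Chebyshev's inequality, this changes the stopped process with probability $O(\bar\gamma)$.

Before stopping, the fourth-moment assumption and smoothness of (3) give

$$
\mathbb E_t[\xi_{t+1}-\xi_t]=\gamma_tX(\xi_t)+O(\gamma_t^2),\qquad
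\mathbb E_t\|\xi_{t+1}-\xi_t\|^2=O(\gamma_t^2). \tag{12}
$$

The $O(\gamma_t^2)$ bias accounts for the sleep phase using the updated generative parameters. Taylor's theorem yields

$$
V(\xi_{t+1})=V(\xi_t)+\gamma_t(\nabla V^\top X)(\xi_t)+N_t+R_t,
$$

where the $N_t$ are martingale differences, $\mathbb EN_t^2=O(\gamma_t^2)$ and $\mathbb E|R_t|=O(\gamma_t^2)$.

The stopped series $\sum_t(N_t+R_t)$ converges almost surely. For small $\bar\gamma$, Doob's and Markov's inequalities give an event of probability at least $1-\delta$ on which its partial sums stay below one and no sleep step is omitted. On this event the process never leaves $\mathcal K$. Moreover, $V(\xi_t)$ converges and $\sum_t\gamma_t|(\nabla V^\top X)(\xi_t)|<\infty$. Since $\sum_t\gamma_t=\infty$, the limit of $V(\xi_t)$ is zero. Thus the iterates approach $\mathcal A$, which proves case 1.

By (12), the series $\sum_t[\xi_{t+1}-\xi_t-\gamma_tX(\xi_t)]$ also converges almost surely on this event. If $\xi_t$ had a limit, then $\sum_t\gamma_tX(\xi_t)$ would converge, forcing $X$ to vanish at that limit. In case 2, $\mathcal A$ contains no equilibrium, so no limit exists. $\square$

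## E Extension to Several Factors

Let $z\sim N(0,I_k)$, $x\mid z\sim N(\Lambda z,\Psi)$ and $q(z\mid x)=N(Rx,\Sigma)$, with $\Sigma\succ0$ unrestricted. Rotations $\Lambda\mapsto\Lambda O$ preserve the likelihood, so each maximum belongs to a manifold of equilibria. Suppose that $\ker H$ is exactly the tangent space of the rotation orbit. Define $\lambda$ as in Section 4, restricted to the $I_c$-orthogonal complement of $\ker H$.

**Proposition E.1.** *If $\lambda(1+J/2)<1$, then for every rate matrix all eigenvalues transverse to this manifold of equilibria have negative real part.*

**Proof.** On perturbations of $R$, the forms $F_q$ and $F_p$ are $\operatorname{tr}(\Sigma^{-1}\delta R\,C\,\delta R^\top)$ and $\operatorname{tr}(\Sigma^{-1}\delta R\,M\,\delta R^\top)$. Their $\Sigma$-blocks agree, and their cross blocks vanish.

Stationarity in $\Lambda$ gives $R(C-M)=0$. An infinitesimal rotation changes $R=\Lambda^\top M^{-1}$ by $\Omega R$ for a skew matrix $\Omega$. Hence $(F_q-F_p)Pn=0$ for every $n\in\ker H$.

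Take $c=1$ in (8). For fixed $e$, its right side then depends only on the component of $\delta\theta$ that is $I_c$-orthogonal to $\ker H$. Bound (9) holds with this component in place of $\delta\theta$, and

$$
\omega_1=\max_i\frac{\nu_i+\nu_i^{-1}-2}{4}\le\frac J2.
$$

Thus $\dot V\le0$, with equality only on the tangent space of the equilibrium manifold. That space consists of stationary solutions of the linearized system. Since $V$ is positive definite, the zero eigenvalue is semisimple with exactly this eigenspace, and every other eigenvalue has negative real part. $\square$
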